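\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dr}{\operatorname{dr}}

\begin{document}
\pagestyle{headings}
\mainmatter

\title{Learning High Predictive Value Classifiers:\\ Optimal Sample Complexity for Every Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning High Predictive Value Classifiers}
\institute{}
\maketitle

\begin{abstract}
We study classifiers that answer ``positive'', ``negative'' or ``uncertain'', and ask how many training samples are needed to match the best detection rate that a class attains at error rate $\alpha$. We determine this number for every class, up to universal constants and with no assumption on the data distribution. For tolerance $\varepsilon$, confidence $1-\delta$ and $\tau=\alpha+\varepsilon$ below a universal constant, it is
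$\Theta\big(\tau\varepsilon^{-2}(D(\tau)+\log(1/\delta))\big)$.
Here $D(\tau)$ is a new combinatorial dimension: the largest $k$ such that, on at most $k/\tau$ points, the class produces $2^k$ patterns with at most $k$ definite answers each. Thus high predictive value classifiers need almost quadratically fewer samples than Bayes classifiers, and we identify exactly which classes pay a logarithmic factor. For classes that are never uncertain, the formula reduces to the optimal realizable and first-order agnostic rates. The optimal learner is a committee, since selecting one member of the class can require order $1/\varepsilon^2$ samples even at $\alpha=0$.
\end{abstract}

\section{Introduction}

An agent that can look at an object again does not have to classify every view. It can use classifiers that are rarely wrong and sometimes uncertain. Luan, Yang, Ferm\"uller and Baras \cite{LYFB} built an attribute-based recognition system in this way. Each attribute score is compared with two thresholds, which depend on the viewing distance, and it is used only inside a reliable working region.

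Their design rests on the belief that scarce training data suffice for high predictive value thresholds even when they do not suffice for a Bayes threshold. They support this belief by experiment, while their theorems take the predictive values as given. Several questions remain. How large is the saving? How does it depend on the required predictive value? Does it survive when the score or the working region must also be learned?

We answer these questions for an arbitrary class of three-valued classifiers. The learner is given an error budget $\alpha$. It must stay within the budget, and answer correctly as often as the best member of the class that does so, both up to $\varepsilon$. The benchmark may be uncertain on a large region, and the labels there are arbitrary. We prove that the number of samples needed is of order
\begin{equation}\label{eq:main}
\frac{\alpha+\varepsilon}{\varepsilon^2}\Big(D(\alpha+\varepsilon)+\log\frac1\delta\Big),
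\end{equation}
where the dimension $D$ counts only patterns with few definite answers.

For small $\alpha$, this sample is too small for the usual method of estimating each classifier's performance and choosing the best. Estimating a single detection rate already takes $1/\varepsilon^2$ samples. For many classes, estimating all small error rates at once also takes a logarithmic factor more than (\ref{eq:main}). Our learner does neither. It trains on random subsamples, keeps the better half of the results, and slightly sharpens their vote.

The paper makes three contributions: 1) We introduce the dimension $D$ and prove a Sauer-type lemma for it. 2) We construct a learner that attains (\ref{eq:main}), and prove that no learner does better on any class. 3) We evaluate $D$ for distance-dependent thresholds, learned working regions and learned linear scores, and bound it for complete multi-view recognition systems.

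\section{Related Work}

The trade-off between errors and rejections goes back to Chow \cite{Chow} and was developed as selective classification by El-Yaniv and Wiener \cite{EW}; see also \cite{GKS}. The case $\alpha=0$ of our problem is the reliable agnostic learning of Kalai, Kanade and Mansour \cite{KKM,KT}. Classes with only one kind of definite answer give Neyman--Pearson classification \cite{SN}, with the errors measured jointly with the label. The published guarantees known to us for general classes of VC dimension $d$ use about $d/\varepsilon^2$ samples. Kalan and Kpotufe \cite{KK} classify the Neyman--Pearson rates, up to logarithms, for learners that return a member of the class. They show that the rate $n^{-1/2}$ is then unavoidable whenever $d\ge3$. Kalan, Deng and Hamidi \cite{KDH} study minimax rates for abstention under class-conditional error constraints. Bousquet and Zhivotovskiy \cite{BZ} obtain fast rates in a different model, where the learner may abstain at a cost below $1/2$ and the benchmark never abstains.

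Without abstention, the optimal realizable sample complexity is due to Hanneke \cite{Hanneke}, and Larsen \cite{Larsen} showed that bagging attains it. The optimal agnostic bound at every error level was recently proved by Mathiasen, Qian and Zhivotovskiy \cite{MQZ}. We use their idea of bounding out-of-bag errors on an arbitrary subset of the sample by a Rademacher average. We also use the suffix averaging of Aden-Ali et al.\ \cite{ACSZ}. Our second training round is in the spirit of Audibert's star algorithm \cite{Audibert}.

Counting small traces of a set system is known in geometry as shallow-cell complexity \cite{CGKS,KZ}, and our thinning argument is related to Mustafa's proof of the shallow packing lemma \cite{Mustafa}. Offset Rademacher processes and local entropies appear in \cite{LRS,ZH}. The random weights in our lower bound adapt a counting inequality of Barvinok and Samorodnitsky \cite{BS}.

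In our problem there are two criteria to be met separately, and the VC dimension does not determine the answer. To our knowledge, no published result characterizes the sample complexity up to constants for every class, even at $\alpha=0$.

\section{Assumptions and Formulation}

We first fix the notation and state the main theorem. Section~\ref{sec:count} proves two consequences of the definition of $D$. Section~\ref{sec:inference} defines the learner, Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} proves the lower bound.

An example is a pair $z=(x,y)$ drawn from an unknown distribution $P$. The observation $x\in\XX$ may include viewing conditions such as distance, and $|\XX|\ge2$. The label lies in a finite set $\YY$, which is $\{0,1\}$ for an attribute. A classifier is a map $h:\XX\to\YY\cup\{u\}$, where $u$ means uncertain. We say that $h$ \emph{answers} at $x$ if $h(x)\ne u$. The class $\HH$ contains the constant classifier $u$ and at least one other member. To avoid measurability questions, we take $\HH$ to be countable and fix an enumeration of it.

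A randomized classifier $g$ outputs the label $y$ with probability $g_y(x)$, and $u$ with the remaining probability. Its probabilities of a correct and of an erroneous answer at $z=(x,y)$ are
\[
c_g(z)=g_y(x),\qquad e_g(z)=\sum_{y'\ne y}g_{y'}(x).
\]
Its detection rate is $\dr(g)=\E c_g$ and its error rate is $\err(g)=\E e_g$. We call $g$ \emph{successful} if
\begin{equation}\label{eq:goal}
\err(g)\le\alpha+\varepsilon
\quad\text{and}\quad
\dr(g)\ge\sup\{\dr(h):h\in\HH,\ \err(h)\le\alpha\}-\varepsilon .
\end{equation}
If the supremum equals $A$, then the predictive value $\dr/(\dr+\err)$ of a successful classifier is at least $(A-\varepsilon)/(A+\alpha)$. Let $n_\HH(\alpha,\varepsilon,\delta)$ be the least number of i.i.d.\ examples from which some learner is successful with probability at least $1-\delta$ for every $P$.

\begin{definition}
A \emph{pattern} is the restriction of a member of $\HH$ to a finite set. Let $\varphi(N,k)$ be the largest number of patterns with at most $k$ answers on a set of at most $N$ points. For $0<\tau\le1$, the \emph{sparse dimension} of $\HH$ is
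\[
D(\tau)=\sup\{k\in\mathbb N:\ \varphi(k/\tau,k)\ge2^k\}.
\]
\end{definition}

We always have $D(\tau)\ge1$, and $D$ is nonincreasing in $\tau$. Logarithms are natural. The letter $C$ denotes a universal constant that may change between occurrences, and $\kappa_0,\kappa_1,\kappa_2\in(0,1)$ are fixed universal constants. The symbol $\asymp$ means equality up to universal factors.

\begin{theorem}\label{thm:main}
Let $\YY=\{0,1\}$. For every class $\HH$ and all $\alpha\ge0$, $\varepsilon>0$ and $0<\delta\le1/16$ with $\tau=\alpha+\varepsilon\le\kappa_0$,
\[
n_\HH(\alpha,\varepsilon,\delta)\asymp\frac{\tau}{\varepsilon^2}\Big(D(\tau)+\log\frac1\delta\Big).
\]
The upper bound holds for every finite label set and every $\tau\le1$.
\end{theorem}

The constants do not depend on $\HH$, and the two sides are infinite together. Until Section~\ref{sec:lower} we assume that $D=D(\tau)$ is finite.

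\subsection{Counting Patterns with Few Answers}\label{sec:count}

The definition of $D$ concerns one ratio between the number of answers and the number of points. It turns out to control all other ratios.

\begin{lemma}\label{lem:sauer}
For all $N,k\ge0$, we have $\log\varphi(N,k)\le CD\log\big(2+(k+\tau N)/D\big)$.
\end{lemma}

\begin{proof}
Let $F$ be a family of patterns with at most $k$ answers on at most $N$ points. Identify a pattern with its graph $\{(x,h(x)):h(x)\ne u\}$. If these graphs shatter $s$ pairs, then there are $2^s$ patterns on at most $s$ points, so $s\le D$.

We use the linear algebra proof of Sauer's lemma \cite{FP}. The monomials $h\mapsto\one\{B\subseteq h\}$ span the real functions on $F$. If $|B|>D$, some $B'\subseteq B$ is not a trace of $F$ on $B$. Expanding the identity $\one\{h\cap B=B'\}=0$ expresses the monomial of $B$ through smaller ones. Hence there is a basis of $|F|$ monomials with $|B|\le D$.

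Keep each point independently with probability $\rho=D/(D+k+\tau N)$. The basis monomials that involve only kept points are linearly independent functions of the restricted pattern. So the expected number of restricted patterns is at least $\rho^D|F|$.

A sum $V$ of independent $[0,1]$-valued variables satisfies
\begin{equation}\label{eq:chernoff}
\Pr(V>j)\le e^{2\E V-j}.
\end{equation}
Apply this to the number of kept answers of a fixed pattern, and to $\tau$ times the number of kept points. Both have mean at most $D$. Every integer $j>D$ has $\varphi(j/\tau,j)<2^j$, and therefore
\[
\rho^D|F|\le2^j+2e^{2D-j}|F|.
\]
The choice $j=\lceil2D+D\log(1/\rho)+\log4\rceil$ gives $|F|\le2^{j+1}\rho^{-D}$. \qed
\end{proof}

If $\varphi(ak/\tau,k)\ge2^k$ with $a\ge1$, the lemma gives $k\le CD\log(2+2ak/D)$. Solving for $k$, we obtain
\begin{equation}\label{eq:double}
D(\tau/a)\le C\,D(\tau)\log(2a).
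\end{equation}

A \emph{bag} is a uniformly random subset of the indices of a sample. The next lemma says that a small charge for each answer absorbs all the overfitting on a bag.

\begin{lemma}\label{lem:offset}
Fix $x_1,\dots,x_N$ and $0<\gamma\le1$, and let $T$ be a bag. Let $\xi_i(h)\in[-2,2]$ be a function of $h(x_i)$ and $\one\{i\in T\}$. Suppose that $\xi_i(h)=0$ if $h(x_i)=u$, and that $\E\xi_i(h)\le-\gamma/4$ otherwise. Then $\Phi=\max_{h\in\HH}\sum_i\xi_i(h)$ satisfies
\[
\log\E e^{\kappa_1\gamma\Phi}\le C(D+\gamma^2\tau N),
\qquad
\E\Phi\le C(D/\gamma+\gamma\tau N).
\]
\end{lemma}

\begin{proof}
For $r\ge\tau N$, let $\HH_r$ consist of the classifiers with at most $r$ answers on the sequence. Suppose that $M\ge2$ of them differ pairwise in more than $v$ positions, where $0<v\le2r$. Keep each position with probability $\min\{1,4\log M/v\}$, and put $s=4(r/v)\log M\ge2\log M$.

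Two of the $M$ patterns become equal with probability at most $1/8$. By (\ref{eq:chernoff}), one of them keeps more than $4s$ answers with probability at most $1/8$. By Markov's inequality, more than $4s/\tau$ positions are kept with probability at most $1/4$. Hence $M\le\varphi(4s/\tau,4s)$. Lemma~\ref{lem:sauer} gives $\log M\le CD\log(2+32(r/v)\log M/D)$, and so
\begin{equation}\label{eq:packing}
\log M\le CD\log(4r/v).
\end{equation}

Write $\xi_i(h)=\E\xi_i(h)+\sigma_if_i(h)$, where $\sigma_i=1$ for $i\notin T$ and $\sigma_i=-1$ for $i\in T$. Then $|f_i|\le2$, and $f_i(h)=0$ when $h(x_i)=u$. Let $Z_r=\max_{h\in\HH_r}\sum_i\sigma_if_i(h)$. Dudley's entropy integral and (\ref{eq:packing}) give $\E Z_r\le C\sqrt{Dr}$. The function $Z_r$ is convex and $2\sqrt r$-Lipschitz in $\sigma$. The concentration inequality for such functions \cite[Ch.~6]{BLM} therefore gives
\[
\log\E e^{\theta Z_r}\le C\theta\sqrt{Dr}+C\theta^2r\qquad(\theta\ge0).
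\]
Put $\theta=\kappa_1\gamma$ and $r_0=\tau N+C'D/\gamma^2$. Choose $\kappa_1$ small and then $C'$ large, so that the right side is at most $\theta\gamma r/8$ for $r\ge r_0$, and $\theta\gamma r_0\ge8$. Grouping the classifiers by their number of answers, we get
\[
\E e^{\theta\Phi}\le\sum_{j\ge1}e^{-\theta\gamma(j-1)r_0/4}\,\E e^{\theta Z_{jr_0}}
\le e^{\theta\gamma r_0/4}\sum_{j\ge1}e^{-j}\le e^{\theta\gamma r_0/4}.
\]
This is the first claim. The second follows by Jensen's inequality. \qed
\end{proof}

\subsection{Inference}\label{sec:inference}

The learner has parameters $0<\gamma\le1/4$, $L\ge1$ and $n$. We describe it in three steps.

\medskip\noindent{\bf The committee.}
The input consists of two samples. The first, $S$, has size $s$ and is used to limit errors. The second, $S'$, is used to count detections, and each of its examples carries a mark $b_i\in\{0,1\}$. Put
\[
k_s=\tfrac12\big((1+\gamma)\alpha s+L/\gamma\big).
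\]
For bags $T$ of $S$ and $U$ of $S'$, consider the classifiers that make at most $k_s$ errors on $T$. They include the constant $u$. Let $h(T,U)$ be the first of them that maximizes the \emph{gain} $\sum_{i\in U}b_ic_h(z'_i)$. The \emph{score} is this maximal gain plus an independent variable $\zeta$, uniform on $[0,1)$, which breaks ties.

For fixed $U$, let $\lambda_U$ be the law of $h(T,U)$ conditioned on the score lying in the upper half of its distribution over $(T,\zeta)$. The committee is $\lambda=\E_U\lambda_U$. It does not depend on the order of either sample.

\medskip\noindent{\bf The sharpened vote.}
Let $p_y(x)=\lambda\{h:h(x)=y\}$ and $p=\sum_yp_y$. Define
\[
g_y(x)=\min\big\{1,\ \big((1+2\gamma)p_y(x)-\gamma p(x)\big)_+\big\}.
\]
If two or more of these numbers are positive, their sum is at most $p(x)$. So $g$ is a randomized classifier. Let $\bar c$ and $\bar e$ be the averages of $c_h$ and $e_h$ under $\lambda$, and put $\ell=((1+\gamma)\bar e-\gamma\bar c)_+$. Then, at every example,
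\begin{equation}\label{eq:sharp}
e_g\le\ell\le\tfrac54,
\qquad
c_g+2\gamma\ell\ge\min\big\{1,\ (1+\tfrac\gamma2)\bar c+\gamma\bar e\big\}.
\end{equation}
The first bound follows by summing over the wrong labels. For the second, either $c_g=1$ or $c_g\ge(1+\gamma)\bar c-\gamma\bar e$. In the latter case we add $2\gamma\ell\ge2\gamma\bar e-2\gamma^2\bar c$.

\medskip\noindent{\bf Two rounds.}
A \emph{round with weight} $w:\XX\to[0,1]$ draws fresh samples $S$ and $S'$ of size $2n$ each. It marks each example $(x,y)$ of $S'$ independently with probability $w(x)$. For $n\le s,t<2n$, let $g_{s,t}$ and $\ell_{s,t}$ be computed from the first $s$ examples of $S$ and the first $t$ examples of $S'$. The round returns the average of the $n^2$ classifiers $g_{s,t}$.

The learner runs a round with weight $1$ and obtains $g'$. It then runs a round with weight $w=1-\sum_yg'_y$, the probability that $g'$ is uncertain, and obtains $g''$. Its output is
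\begin{equation}\label{eq:output}
\hat g_y=g'_y+2\gamma\,w\,g''_y .
\end{equation}
In words, when $g'$ is uncertain, the learner consults $g''$ with probability $2\gamma$.

\subsection{Correctness of the Committee}\label{sec:upper}

We prove two leave-one-out inequalities, which hold for fixed samples, and then convert them into guarantees under $P$. The difficulty in the first is that deleting an example changes which bags belong to the better half.

\begin{lemma}\label{lem:error}
Fix $S'$ and examples $z_1,\dots,z_N$, where $N=s+1$. Let $\ell^{-i}$ be computed from $S=(z_j)_{j\ne i}$ and $S'$. Then
\[
\sum_{i=1}^N\ell^{-i}(z_i)\le2(1+3\gamma)k_s+C(D/\gamma+\gamma\tau N).
\]
\end{lemma}

\begin{proof}
Let $R=\{i:\ell^{-i}(z_i)>0\}$ and $f_h=(1+\gamma)e_h-\gamma c_h$. The left side is the average over $U$ of
\[
\Sigma_U=\sum_{i\in R}\E_{h\sim\lambda_U^{-i}}f_h(z_i).
\]
So we may fix $U$ and bound $\Sigma_U$.

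Let $T$ be a bag of all $N$ indices, and define $h=h(T,U)$ and its score with the limit $k_s$. Let $Q$ be the probability that an independent copy of the score exceeds the observed score. Then $Q$ is uniform on $[0,1]$. The measure $\lambda^{-i}_U$ is the law of $h$ given $i\notin T$ and $Q\le q_i$, where
\[
\Pr(Q\le q_i\mid i\notin T)=\tfrac12 .
\]
Deleting $i$ from $T$ cannot lower the score. Thus $\Pr(Q\le\frac12\mid i\notin T)\ge\frac12$, and we can choose $q_i\le\frac12$.

Order the indices by increasing $q_i$. Let $R_j$ be $R$ without the first $j$ indices, and let $\nu=|\{i:q_i<Q\}|$. Then
\[
\Sigma_U=4\,\E\Big[\one\{Q<\tfrac12\}\sum_{i\in R_\nu\setminus T}f_h(z_i)\Big].
\]
Define
\[
\Phi_j=\max_{h'\in\HH}\Big(\sum_{i\in R_j\setminus T}f_{h'}(z_i)-(1+3\gamma)\sum_{i\in R_j\cap T}e_{h'}(z_i)\Big)\ge0 .
\]
Since $h$ makes at most $k_s$ errors on $T$,
\begin{equation}\label{eq:sigma}
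\Sigma_U\le2(1+3\gamma)k_s+4\,\E\big[\one\{Q<\tfrac12\}\Phi_\nu\big].
\end{equation}
In $\Phi_j$, a wrong answer contributes $-\gamma$ on average and a correct answer contributes $-\gamma/2$. So Lemma~\ref{lem:offset} applies to each fixed $j$.

It remains to handle the random index $\nu$. Let $\sigma_i$ be the signs from the proof of Lemma~\ref{lem:offset}. If $q_i<q<\frac12$, then
\[
\E\big[\sigma_i\one\{Q\le q\}\big]=\Pr(Q\le q\mid i\notin T)-q\ge\tfrac12-q .
\]
The signs are orthonormal, so by Bessel's inequality at most $(\frac12-q)^{-2}$ indices have $q_i<q$. Hence $\nu\le(\frac12-Q)^{-2}$ when $Q<\frac12$.

Put $\theta=\kappa_1\gamma$ and $W=\sum_{j\ge0}(j+1)^{-2}e^{\theta\Phi_j}\ge1$. Then $\theta\Phi_\nu\le\log W+2\log(\nu+1)$, and
\[
\theta\,\E\big[\one\{Q<\tfrac12\}\Phi_\nu\big]
\le\log\E W+2\int_0^{1/2}\log(1+t^{-2})\,dt
\le C(D+\gamma^2\tau N).
\]
Substituting this into (\ref{eq:sigma}) finishes the proof. \qed
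\end{proof}

\begin{lemma}\label{lem:detect}
Fix $S$ of size $s$, and suppose that $h^*\in\HH$ makes at most $2k_s$ errors on it. Given marked examples $(z_1,b_1),\dots,(z_N,b_N)$, let $g^{-i}$ and $\ell^{-i}$ be computed from $S$ and $S'=(z_j,b_j)_{j\ne i}$. Then
\[
\sum_{i=1}^Nb_i\big(c_{h^*}-c_{g^{-i}}-2\gamma\ell^{-i}\big)(z_i)\le C(D/\gamma+\gamma\tau N).
\]
\end{lemma}

\begin{proof}
For every bag $T$, the classifier $h^*$ makes at most $k_s$ errors on $T$ or on its complement. It is thus a candidate for at least half of the bags. Since only the better half is kept, every classifier in the support of $\lambda_U$ has at least the gain of $h^*$ on $U$.

Draw a bag $U$ of all $N$ indices, and then $h\sim\lambda_U$. The committee trained without $i$ is the law of $h$ given $i\notin U$. Put $f_h=(1+\frac\gamma2)c_h+\gamma e_h$ and $a_i=\E[f_h(z_i)\mid i\notin U]$. Split the marked indices into $R$, where $a_i<1$, and $R'$, where $a_i\ge1$. Lemma~\ref{lem:offset} applies to
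\[
\Phi=\max_{h'\in\HH}\Big(\sum_{i\in R\cap U}c_{h'}(z_i)-\sum_{i\in R\setminus U}f_{h'}(z_i)\Big),
\]
because a correct answer contributes $-\gamma/4$ on average and a wrong one contributes $-\gamma/2$. Now
\begin{align*}
\sum_ib_ic_{h^*}(z_i)
&=2\,\E\sum_{i\in U}b_ic_{h^*}(z_i)
\le|R'|+2\,\E\sum_{i\in R\cap U}c_h(z_i)\\
&\le|R'|+\sum_{i\in R}a_i+2\,\E\Phi
=\sum_ib_i\min\{1,a_i\}+2\,\E\Phi .
\end{align*}
The claim follows from (\ref{eq:sharp}). \qed
\end{proof}

The next lemma is a signed version of the suffix averaging argument of \cite{ACSZ}.

\begin{lemma}\label{lem:suffix}
Let $Z(S,z)\in[-2,2]$ be symmetric in the sample $S$, and let $\beta\ge0$. Suppose that $\sum_iZ((z_j)_{j\ne i},z_i)\le\beta N$ for every sample of size $N\in(n,2n]$. Let $S_s$ be the first $s$ terms of an i.i.d.\ sequence, and let $z$ be an independent example. With probability at least $1-2e^{-L}$,
\[
\frac1n\sum_{s=n}^{2n-1}\E_z\big[Z(S_s,z)-\gamma Z(S_s,z)_+\big]\le\beta+\frac{8L}{\gamma n}.
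\]
\end{lemma}

\begin{proof}
Put $\theta=\gamma/4$ and $Z_s=Z(S_s,z_{s+1})$. Condition on the unordered sample $S_{s+1}$ and on all later examples. This determines every $Z_{s'}$ with $s'>s$, and the conditional mean of $Z_s$ is at most $\beta$. Hence $\E\prod_s(1+\theta Z_s)\le e^{n\theta\beta}$.

Let $m_s=\E[(1+\theta Z_s)^{-1}\mid S_s]$. Conditioning in the forward direction shows that $\prod_s\big(m_s(1+\theta Z_s)\big)^{-1}$ has mean $1$. Apply Markov's inequality to both products. With probability at least $1-2e^{-L}$,
\[
\sum_s\E\Big[\frac{\theta Z_s}{1+\theta Z_s}\,\Big|\,S_s\Big]=\sum_s(1-m_s)\le-\sum_s\log m_s\le n\theta\beta+2L .
\]
Finally, $Z-\gamma Z_+\le(1-2\theta)Z/(1+\theta Z)$ whenever $|Z|\le2$. \qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:main}]
Fix $h^*\in\HH$ with $\err(h^*)\le\alpha$ whose detection rate is within $\varepsilon/2$ of the supremum in (\ref{eq:goal}). Put
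\[
\eta=\gamma\tau+\frac{D+L}{\gamma n}.
\]
We claim that, with probability at least $1-5e^{-L}$, the output $g$ of a round with weight $w$ satisfies
\begin{align}
\err(g)&\le\alpha+C\eta,\label{eq:r1}\\
\E\big[w(c_{h^*}-c_g)\big]&\le\gamma\,\E\big[w\,c_{h^*}(1-c_g)\big]+C\eta.\label{eq:r2}
\end{align}

Condition on $S'$ and apply Lemma~\ref{lem:suffix} to $Z=\frac1n\sum_t\ell_{s,t}$. By Lemma~\ref{lem:error} we can take $\beta=\alpha+C\eta$. The average $\bar\ell$ of all the $\ell_{s,t}$ thus satisfies $(1-\gamma)\E\bar\ell\le\alpha+C\eta$. Since $\gamma\alpha\le\eta$, we get $\E\bar\ell\le\alpha+C\eta$. With (\ref{eq:sharp}), this gives (\ref{eq:r1}).

Next, $\E\exp(\gamma e_{h^*})\le\exp(\gamma(1+\gamma)\alpha)$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-L}$ the classifier $h^*$ makes at most $2k_s$ errors on $S_s$ for every $s$. Condition on such a sample $S$. Apply Lemma~\ref{lem:suffix} to the marked examples, with
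\[
Z=b\,\Big(c_{h^*}-\frac1n\sum_s\big(c_{g_{s,t}}+2\gamma\ell_{s,t}\big)\Big).
\]
By Lemma~\ref{lem:detect} we can take $\beta=C\eta$. We have $Z_+\le b\,c_{h^*}(1-\frac1n\sum_sc_{g_{s,t}})$ and $2\gamma\E\bar\ell\le C\eta$. This gives (\ref{eq:r2}).

Now apply the claim to both rounds. Let $w$ be the weight of the second round, and put $r=\E[w\,c_{h^*}]$. Since $1-c_{g'}=w+e_{g'}$ and $\gamma\err(g')\le C\eta$, the two rounds give
\[
\dr(g')\ge\dr(h^*)-\gamma r-C\eta,
\qquad
\E[w\,c_{g''}]\ge(1-\gamma)r-C\eta\ge\tfrac r2-C\eta .
\]
The terms containing $r$ cancel in (\ref{eq:output}). With probability at least $1-10e^{-L}$, therefore,
\[
\dr(\hat g)\ge\dr(h^*)-C\eta,
\qquad
\err(\hat g)\le\err(g')+2\gamma\err(g'')\le\alpha+C\eta .
\]
Take $L=\log(10/\delta)$ and $n=\lceil(D+L)/(\gamma^2\tau)\rceil$, so that $\eta\le2\gamma\tau$. Take $\gamma$ to be a small constant multiple of $\varepsilon/\tau$, so that $C\eta\le\varepsilon/2$. Then $\hat g$ is successful, and the learner has used $8n\le C\tau\varepsilon^{-2}(D+\log(1/\delta))$ examples. \qed
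\end{proof}

\subsection{Requirement on the Number of Training Samples}\label{sec:lower}

Now let $\YY=\{0,1\}$. For a classifier $g$ put $s_g=g_1-g_0$, so that $s_h\in\{-1,0,1\}$ for $h\in\HH$. The patterns in the definition of $D$ are distinct, but they may be close to one another. We first show that a suitable distribution separates many of them.

\begin{lemma}\label{lem:weights}
There is a universal $k_0$ with the following property. Suppose that $k\ge k_0$ and $\varphi(k/\tau',k)\ge2^k$. Then there are a finitely supported distribution $\mu_0$, a number $m_0\ge\kappa_2\tau'$, and at least $e^{\kappa_2k}$ members of $\HH$ such that
\[
\mu_0(h\ne u)=m_0
\quad\text{and}\quad
\mu_0(h\ne h')\ge\kappa_2m_0
\]
for any two distinct ones $h,h'$.
\end{lemma}

\begin{proof}
Let $F$ consist of $2^k$ patterns with at most $k$ answers on $N\le k/\tau'$ points. Give the points independent weights with $\Pr(\omega_x=j)=2^{-j}$ for $j\ge1$. Let $G_x$ be a sum of $\omega_x$ independent uniform signs. This variable is symmetric, and $\Pr(G_x=j)\ge4^{-j}$ for $j\ge1$. Taking $j=\lceil t\rceil+1$, we get
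\begin{equation}\label{eq:tail}
\E(G_x-t)_+\ge4^{-t}/16\qquad(t\ge0).
\end{equation}

We claim that every nonempty family $F'$ of patterns satisfies
\begin{equation}\label{eq:count}
\E\max_{h\in F'}\sum_xG_xs_h(x)\ge\tfrac1{32}\log|F'| .
\end{equation}
We use induction on the number of points. Split $F'$ according to the value $j=s_h(x)$ at one point $x$. For each nonempty part $F'_j$, put $a_j=\frac1{32}\log|F'_j|$. By Jensen's inequality and the induction hypothesis, the left side is at least $\E\max_j(jG_x+a_j)$. This suffices if there is only one part. Otherwise, let $a$ and $a-t$ be the two largest values of $a_j$, with $t\ge0$. By symmetry and (\ref{eq:tail}),
\[
\E\max_j(jG_x+a_j)\ge a+\E(G_x-t)_+\ge a+\tfrac1{32}\log\big(1+2e^{-32t}\big)\ge\tfrac1{32}\log|F'| .
\]
This proves (\ref{eq:count}). For $F'=F$, its right side exceeds $k/50$.

Let $W$ be the largest total weight of the answers of a pattern in $F$. Since $\E e^{\omega_x/2}\le5$, we have $\E e^{W/2}\le10^k$, and so $\E W\le5k$. Given the weights, choose a maximal subfamily $F_\omega$ whose members disagree pairwise on weight at least $k/200$. Replacing a pattern by its nearest member of $F_\omega$ changes the sum in (\ref{eq:count}) by at most $k/100$. Given the weights, each of these sums consists of at most $W$ independent signs. The maximal inequality for sub-Gaussian variables and the Cauchy--Schwarz inequality give
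\[
\frac k{100}\le\E\sqrt{2W\log|F_\omega|}\le\sqrt{10k\,\E\log|F_\omega|}.
\]
So $\E\log|F_\omega|\ge2\kappa k$, where $\kappa=10^{-5}/2$. Since $\log|F_\omega|\le k$, the event $\log|F_\omega|\ge\kappa k$ has probability at least $\kappa$. By Markov's inequality, some weights in this event also satisfy $W\le15k/\kappa$ and $\sum_x\omega_x\le6N/\kappa$. Fix such weights.

The total weight of a pattern's answers is an integer between $0$ and $15k/\kappa$. For large $k$, at least $e^{\kappa k/2}\ge2$ members of $F_\omega$ therefore share the same value. Their separation forces this value to be at least $k/400$. Normalizing the weights gives $\mu_0$. \qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:main}]
Consider a learner that uses $n$ examples and is successful with probability at least $1-\delta$.

\emph{The confidence term.} Assume $\kappa_0\le1/16$. After swapping the labels if necessary, there are $h\in\HH$ and $x_1$ with $h(x_1)=1$. Fix $x_0\ne x_1$. Let $P$ give mass $\alpha$ to $(x_1,0)$ and mass $\frac12-\alpha$ to $(x_1,1)$. It gives mass $\frac12$ to $x_0$, with the label $h(x_0)$, or with a uniform label if $h(x_0)=u$. Obtain $P'$ by moving mass $4\varepsilon$ from $(x_1,1)$ to $(x_1,0)$.

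If $g$ is successful under $P$, then $\dr(g)-\err(g)\ge\dr(h)-\err(h)-2\varepsilon$. At $x_0$ it cannot improve on $h$ in this difference, so $g_1(x_1)\ge s_g(x_1)\ge1-8\varepsilon$. Its error rate under $P'$ is then at least $(1-8\varepsilon)(\alpha+4\varepsilon)>\alpha+\varepsilon$. Thus the learner tests $P$ against $P'$ with both error probabilities at most $\delta$. We have $\mathrm{KL}(P\|P')\le\chi^2(P\|P')\le20\varepsilon^2/\tau$. The Bretagnolle--Huber inequality \cite[Ch.~2]{Tsybakov} gives $2\delta\ge\frac12e^{-20n\varepsilon^2/\tau}$, and hence
\begin{equation}\label{eq:conf}
n\ge\frac{\tau}{40\varepsilon^2}\log\frac1\delta .
\end{equation}

\emph{The dimension term.} Put $B=13/\kappa_2$ and $\tau'=B\tau/\kappa_2$. Choose $\kappa_0$ so that $\tau'\le1$. By (\ref{eq:double}), $D(\tau)\le CD(\tau')$. If $D(\tau')<k_0$, then (\ref{eq:conf}) already proves the theorem. Otherwise, it is enough to show that $k\le Cn\varepsilon^2/\tau$ for every $k\ge k_0$ with $\varphi(k/\tau',k)\ge2^k$.

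Apply Lemma~\ref{lem:weights}, and put
\[
m=2\alpha+B\varepsilon\le m_0,\qquad\beta=B\varepsilon/m\le1,\qquad\mu=(m/m_0)\mu_0 .
\]
Fix any point $x_0$. At least a third of the classifiers from the lemma agree at $x_0$; call this family $F$. If their common value is $u$, add mass to $\mu$ at $x_0$ until $\mu$ is a probability measure.

For $h\in F$, the \emph{main part} of the distribution $P_h$ has marginal $\mu$, and assigns the label $1$ with probability $(1+\beta s_h(x))/2$. Any remaining mass is placed on the example $(x_0,h(x_0))$, which is the same for all $h\in F$. Then $\err(h)=m(1-\beta)/2=\alpha$.

Let $g$ be successful under $P_h$, and put $t_g=g_0+g_1$. Outside the main part, $h$ is always correct. Restricting (\ref{eq:goal}) to the main part thus gives
\[
\int(t_g-\beta s_gs_h)\,d\mu\le m(1-\beta)+2\varepsilon,
\qquad
\int(t_g+\beta s_gs_h)\,d\mu\ge m(1+\beta)-2\varepsilon .
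\]
Subtracting, we get $\int s_gs_h\,d\mu\ge m-2\varepsilon/\beta$. Since $\int s_gs_h\,d\mu\le m$, the first inequality also gives $\int t_g\,d\mu\le m+2\varepsilon$. At every point, $|s_g-s_h|\le|s_h|+t_g-2s_gs_h$. Hence
\[
\int|s_g-s_h|\,d\mu\le2\varepsilon+\frac{4\varepsilon}\beta\le\frac{6m}B<\frac{\kappa_2m}2 .
\]
Distinct members of $F$ are at distance at least $\kappa_2m$ in this metric. So a successful output identifies $h$.

Let $P_0$ be the same distribution with uniform labels on the main part. Then $\mathrm{KL}(P_h\|P_0)\le m\beta^2\le B^2\varepsilon^2/\tau$. Fano's inequality yields
\[
(1-\delta)(\kappa_2k-\log3)\le nB^2\varepsilon^2/\tau+\log2 .
\]
This gives $k\le Cn\varepsilon^2/\tau$ once $k_0$ is large enough. \qed
\end{proof}

\section{Applications}

We now evaluate the theorem for the classifiers used in attribute-based recognition. Parameters are taken to be rational, and the constant $u$ is added to every class. For comparison, matching the best ordinary classifier in a class of VC dimension $d$ takes order $(d+\log(1/\delta))/\varepsilon^2$ samples in the worst case \cite{DGL}.

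\subsection{Particular Classes}

{\bf EXAMPLE ONE: Two thresholds per distance interval.}
Fix a score and $J$ distance intervals, each with its own pair of thresholds, as in \cite{LYFB}. Taking one point per interval shows that $D(\tau)\ge J$. A pattern is determined by its numbers of positive and negative answers in each interval. So $\varphi(N,k)\le\binom{k+2J}{2J}$, which gives $D(\tau)\le8J$. The sample complexity is therefore of order
\[
\frac{\alpha+\varepsilon}{\varepsilon^2}\Big(J+\log\frac1\delta\Big).
\]
Compared with one Bayes threshold per interval, the worst-case cost falls by a factor of order exactly $\alpha+\varepsilon$.

\medskip\noindent{\bf EXAMPLE TWO: Learning the working region or the score.}
Suppose that one pair of thresholds is used inside an arbitrary interval of distances, with output $u$ outside it. On $N$ points there are at most $(N+1)^4$ patterns. If the distances are distinct, at least $N$ patterns have a single answer. Hence $D(\tau)\asymp\log(1/\tau)$. Learning the working region thus costs a logarithmic factor that no learner can avoid.

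Suppose instead that the two thresholds are applied to a learned linear score on $\mathbb R^d$, with $d\ge2$. Sauer's lemma gives $D(\tau)\le Cd\log(1/\tau)$. On the moment curve, the polynomial $-\prod_{j\le s}(t-t_j)^2$ with $s=\lfloor d/2\rfloor$ is nonnegative at exactly $s$ prescribed points. So there are $\binom Ns$ patterns with $s$ answers, and $D(\tau)\asymp d\log(1/\tau)$.

\medskip\noindent{\bf EXAMPLE THREE: Classifiers that are never uncertain.}
For an ordinary class of VC dimension $d$, a pattern with between $1$ and $k$ answers lives on at most $k$ points. Hence $D(\tau)\asymp d$. Theorem~\ref{thm:main} then gives the orders of \cite{Hanneke} and \cite{MQZ}, although our learner is randomized and is given $\alpha$. For linear scores, the logarithm in the previous example is thus due to the second threshold.

\medskip\noindent{\bf EXAMPLE FOUR: A complete recognition system.}
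Let $x$ be an episode of $K$ views, and let $y$ be the identity of the object. There are $M$ attribute scores, each with two thresholds in each of $J$ distance intervals. Any fixed fusion rule turns the three-valued outputs into an object or $u$. On $N$ episodes, the threshold settings produce at most $(NK+1)^{2MJ}$ patterns. So $D(\tau)\le CMJ\log(2MJK/\tau)$, and the upper bound of Theorem~\ref{thm:main} applies. The committee misidentifies objects with probability at most $\alpha+\varepsilon$. Up to $\varepsilon$, it recognizes them as often as the best threshold setting with error rate at most $\alpha$. The views and attributes within an episode may be arbitrarily dependent.

\subsection{General Consequences}

Combining classifiers is necessary. Let $\HH=\{u,h_1,h_2\}$, where $h_j$ answers $1$ at $x_j$ and is uncertain elsewhere. Let all labels be $1$, and let the two points have masses $\frac12\pm2\varepsilon$. A successful member of $\HH$, or mixture of members, reveals the heavier point. This requires order $1/\varepsilon^2$ samples at constant confidence, as in \cite{KK}. Our learner needs only order $1/\varepsilon$ at $\alpha=0$.

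The theorem also sorts all classes into three types. Say that $\HH$ \emph{isolates} a finite set if, for each of its points, some classifier answers at that point and nowhere else in the set.

\begin{corollary}
Fix a class with $\YY=\{0,1\}$, and let $\alpha=0$ and $\delta=1/16$. If $D(1)=\infty$, the sample complexity is infinite for all small $\varepsilon$. Otherwise it is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ if $\HH$ isolates arbitrarily large sets, and $\Theta(\varepsilon^{-1})$ if it does not. The constants here may depend on $\HH$.
\end{corollary}

\begin{proof}
The first claim follows from $D(\tau)\ge D(1)$. Let $d=D(1)<\infty$. By (\ref{eq:double}), $D(\tau)\le Cd\log(2/\tau)$. If arbitrarily large sets are isolated, then $D(\tau)\ge\lfloor\log_2(1/\tau)\rfloor$.

Suppose that at most $s$ points can be isolated. Then the answer sets of the patterns on a finite set contain no sunflower with $s+2$ members, since one point from each nonempty petal would form an isolated set. The Erd\H{o}s--Rado lemma \cite{ER} bounds the number of answer sets of size $j$ by $j!(s+1)^j$. So $\varphi(N,j)\le(j+1)!\,(2s+2)^j$ for every $N$. Repeat the thinning in Lemma~\ref{lem:sauer} with $\rho=d/(d+k)$, now with no limit on the number of kept points. This gives $\varphi(N,k)\le2\rho^{-d}\varphi(N,j)$ for some $j\le Cd\log(2+k/d)$. The bound is below $2^k$ for all large $k$, uniformly in $N$. Hence $D(\tau)$ is bounded. \qed
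\end{proof}

\section{Conclusions}

We determined the number of training samples needed for high predictive value classification, up to universal constants and for every class. The sample size is proportional to the tolerated error rate $\alpha+\varepsilon$ and to a dimension that counts patterns with few definite answers. This confirms that such classifiers are easier to learn than Bayes classifiers, provided that the learner may combine several of them.

Our learner is not claimed to be computationally efficient, and our lower bound covers two labels and small $\alpha+\varepsilon$. It remains open to find a matching dimension for many labels, and for separate budgets on false positives and false negatives.

\begin{thebibliography}{99}

\bibitem{LYFB} Luan, W., Yang, Y., Ferm\"uller, C., Baras, J.S.: Reliable attribute-based object recognition using high predictive value classifiers. In: ECCV (2016). arXiv:1609.03619

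\bibitem{Chow} Chow, C.K.: On optimum recognition error and reject tradeoff. IEEE Trans. Inf. Theory 16 (1970)

\bibitem{EW} El-Yaniv, R., Wiener, Y.: On the foundations of noise-free selective classification. J. Mach. Learn. Res. 11 (2010)

\bibitem{GKS} Gangrade, A., Kag, A., Saligrama, V.: Selective classification via one-sided prediction. In: AISTATS (2021)

\bibitem{KKM} Kalai, A.T., Kanade, V., Mansour, Y.: Reliable agnostic learning. J. Comput. Syst. Sci. 78 (2012)

\bibitem{KT} Kanade, V., Thaler, J.: Distribution-independent reliable learning. In: COLT (2014)

\bibitem{SN} Scott, C., Nowak, R.: A Neyman--Pearson approach to statistical learning. IEEE Trans. Inf. Theory 51 (2005)

\bibitem{KK} Kalan, M.M., Kpotufe, S.: Distribution-free rates in Neyman--Pearson classification. arXiv:2402.09560 (2024)

\bibitem{KDH} Kalan, M.M., Deng, Y., Hamidi, S.: Classification with abstention under class-conditional error constraints. arXiv:2609.22632 (2026)

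\bibitem{BZ} Bousquet, O., Zhivotovskiy, N.: Fast classification rates without standard margin assumptions. Inf. Inference 10 (2021)

\bibitem{Hanneke} Hanneke, S.: The optimal sample complexity of PAC learning. J. Mach. Learn. Res. 17 (2016)

\bibitem{Larsen} Larsen, K.G.: Bagging is an optimal PAC learner. In: COLT (2023)

\bibitem{MQZ} Mathiasen, M.E., Qian, J., Zhivotovskiy, N.: An optimal agnostic PAC algorithm. arXiv:2608.06363 (2026)

\bibitem{ACSZ} Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: Optimal PAC bounds without uniform convergence. In: FOCS (2023)

\bibitem{Audibert} Audibert, J.Y.: Progressive mixture rules are deviation suboptimal. In: NIPS (2007)

\bibitem{CGKS} Chan, T.M., Grant, E., K\"onemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: SODA (2012)

\bibitem{KZ} Kupavskii, A., Zhivotovskiy, N.: When are epsilon-nets small? arXiv:1711.10414 (2017)

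\bibitem{Mustafa} Mustafa, N.H.: A simple proof of the shallow packing lemma. Discrete Comput. Geom. 55 (2016)

\bibitem{LRS} Liang, T., Rakhlin, A., Sridharan, K.: Learning with square loss: localization through offset Rademacher complexity. In: COLT (2015)

\bibitem{ZH} Zhivotovskiy, N., Hanneke, S.: Localization of VC classes: beyond local Rademacher complexities. Theor. Comput. Sci. 742 (2018)

\bibitem{BS} Barvinok, A., Samorodnitsky, A.: Random weighting, asymptotic counting, and inverse isoperimetry. Israel J. Math. 158 (2007)

\bibitem{FP} Frankl, P., Pach, J.: On the number of sets in a null $t$-design. European J. Combin. 4 (1983)

\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

\bibitem{Tsybakov} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)

\bibitem{DGL} Devroye, L., Gy\"orfi, L., Lugosi, G.: A Probabilistic Theory of Pattern Recognition. Springer (1996)

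\bibitem{ER} Erd\H{o}s, P., Rado, R.: Intersection theorems for systems of sets. J. London Math. Soc. 35 (1960)

\end{thebibliography}
\end{document}
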